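# A Short Proof that DFA Can Be Learned in Optimal Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Díaz, Gavaldà, and Watanabe (1994) proved that a CRCW PRAM with polynomially many processors can learn an $n$-state deterministic finite automaton (dfa) from Membership and Equivalence queries in time $O(n/\log n)$, and that this is optimal. We give a simpler proof. Our learner remembers only a list of strings and appends one string per round. Round $t$ increases by more than $\log t$ either the number of target states reached by prefixes of these strings, or the number of classes into which their suffixes divide the target states. Both numbers are at most $n$, and the time bound follows. We also prove the matching lower bound directly.

## 1 Introduction

Angluin [Ang87] showed that regular languages can be learned in polynomial time from Membership and Equivalence queries. Her algorithm may discover states one at a time, so it is natural to ask how much of its work can be done simultaneously. For sequential polynomial-time learners, $\Theta(n/\log n)$ Equivalence queries are necessary and sufficient [BDGW92, BGHM93]. Building on this, Balcázar, Díaz, Gavaldà, and Watanabe [BDGW94] proved that the parallel time needed with polynomially many processors is also $\Theta(n/\log n)$.

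Their algorithm repeatedly expands an observation table and prunes it back to polynomial size. Progress is measured by the number of distinct rows, which is shown to grow quickly only on average. The proof uses an amortized count of "flat" and "non-flat" expansions, an isomorphism lemma extending Angluin's, and a separate argument for unknown $n$. This is the only proof known to us. (The later survey [BDGW97], whose full text we have not consulted, also discusses parallelization.)

Here we measure progress in the target automaton instead of in the table. It then suffices to remember *one* string per round, and *every* round makes the required progress. There is no pruning, consistency test, amortization, or isomorphism lemma, and the learner never needs an estimate of $n$. The analysis consists of two short lemmas and assumes no result from learning theory.

Several ingredients are borrowed. Extending a table by all short strings comes from [BDGW92, BDGW94]. The shortest-path argument of Lemma 3.2 is familiar from conformance testing [Vas73, Cho78]; see also [VM25]. Maler and Pnueli [MP95] avoid the consistency test by using all suffixes of counterexamples as columns. Lemma 3.3 starts from the counterexample analysis of Rivest and Schapire [RS89] and uses a chain of partitions like Moore's [Moo56]. Chains of subsets and quotients of the target also serve to prove termination of abstract versions of Angluin's algorithm [US20]. Our contribution is the observation that, with lookahead $h$, a single string advances one of these chains by $h+1$ steps, together with the algorithm this suggests.

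The lower bound in [BDGW94] combines the sequential lower bound with a simulation due to Bshouty and Cleve [BC92]. To be self-contained, we give a direct adversary argument. It iterates the standard device of hiding a password [Ang88], and we claim no novelty for the idea.

## 2 Preliminaries

Fix a finite alphabet $\Sigma$. We write $\epsilon$ for the empty string and $\Sigma^{\le j}$ for the set of strings of length at most $j$. The sets of all prefixes and all suffixes of strings in $W$ are $\mathrm{Pre}(W)$ and $\mathrm{Suf}(W)$. For a language $L$, the bit $L(x)$ is 1 if and only if $x\in L$. Logarithms are in base 2.

We use the model of [BDGW94]. A teacher holds a regular language $L_*$. A *Membership query* $x$ returns $L_*(x)$. An *Equivalence query* is a dfa $H$, given by its transition table and accepting states. It returns YES if $L(H)=L_*$, and otherwise a *counterexample*, a string on which the two languages differ. The learner must output a dfa for $L_*$, whichever counterexamples the teacher chooses. Resource bounds hold at every moment of the computation. They are expressed in the number $n$ of states of the target and the length $m$ of the longest counterexample received so far.

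The learner is a CRCW PRAM, and each processor can ask one query per step. Under the COMMON convention, simultaneous writes to a cell must agree. With *bit processors*, a global memory cell holds one bit, and each processor has local registers for address arithmetic. As in [BDGW94], a parallel loop over polynomially many indices, such as the positions of a counterexample, starts in constant time.

## 3 The Prefix–Suffix Algorithm

Our main task is to prove the upper bound of [BDGW94].

**Theorem 3.1.** DFA can be learned from Membership and Equivalence queries in time $O(n/\log n)$ on a COMMON CRCW PRAM with a number of bit processors polynomial in $n$ and $m$. Neither $n$ nor $m$ is given to the learner.

Let $M_*=(Q,\Sigma,\delta,q_0,F)$ be the minimum dfa for $L_*$, with $n=|Q|$, and abbreviate $\delta(q,x)$ to $qx$.

The learner looks $h$ letters beyond the prefixes and suffixes it already has. If this is not enough to identify the target, it obtains a string witnessing the failure. The witness leads more than $h$ steps away from what was known, and each of the steps on the way contributes something new.

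**(Table)**

The learner keeps a finite set $W$ of strings, containing $\epsilon$. For $j\ge0$, put

$$S_j=\mathrm{Pre}(W)\cdot\Sigma^{\le j},\qquad E_j=\Sigma^{\le j}\cdot \mathrm{Suf}(W).$$

Given a *lookahead* $h$, the *table* consists of the vectors

$$row(x)=\big(L_*(xe)\big)_{e\in E_h},\qquad x\in S_{h+1}.$$

A string $w\in S_{h+1}$ is *unmatched* if $row(w)\ne row(s)$ for all $s\in S_h$. Below, "first" refers to any ordering of the set in question that begins with $\epsilon$.

**(Hypothesis)**

When no string is unmatched, we define a dfa $H$. Its state set is $S_h$, its initial state is $\epsilon$, and its accepting states are those in $L_*$. On letter $a$, it moves from $s$ to the first $s'\in S_h$ with $row(s')=row(sa)$.

**(Algorithm *PSL*)**

The "Prefix–Suffix Learner" is shown in Figure 1. A *round* is one pass through its loop.

```
1.  W := {ε};
2.  for t = 1, 2, 3, ... do
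3.      h := ⌊log t⌋;
4.      fill in the table for W and h by Membership queries;
5.      if some string is unmatched then
6.          w := the first unmatched string
7.      else
8.          ask H as an Equivalence query;
9.          if the answer is YES then output H and halt;
10.         w := the counterexample;
11.     add w to W
```

*Figure 1: Learning algorithm PSL*

**(Correctness of *PSL*)**

The algorithm halts only with a correct dfa, so we need only count rounds.

A string $v$ *separates* states $q,q'\in Q$ if exactly one of $qv$ and $q'v$ is in $F$. A set $X$ of strings partitions $Q$ into *$X$-classes*: two states are in the same class when no string of $X$ separates them. Define

$$R(W)=|\{q_0p: p\in\mathrm{Pre}(W)\}|,\qquad C(W)=\text{the number of }\mathrm{Suf}(W)\text{-classes of }Q.$$

Note that $C(W)$ takes into account all of $Q$, including states the learner has not reached. Both numbers lie between $1$ and $n$, and neither decreases when $W$ grows. The next two lemmas, proved in Appendix A, concern a round with lookahead $h$.

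**Lemma 3.2.** Adding an unmatched string to $W$ increases $R(W)$ by at least $h+1$.

**Lemma 3.3.** Adding a counterexample for $H$ to $W$ increases $C(W)$ by at least $h+1$.

**(Conclusion of proof)**

Unless it halts, round $t$ increases $R(W)+C(W)$ by at least $\lfloor\log t\rfloor+1\ge\log(t+1)$. Hence, if round $T$ is reached,

$$\log (T!)=\sum_{t=1}^{T-1}\log(t+1)\le 2n-2 .$$

It follows that $T<2n$ and $T=O(n/\log n)$.

The table always has polynomial size. Indeed, $|W|\le t<2n$ and $h<\log(2n)$. An unmatched string increases the maximum length in $W$ by at most $h+1$, and by Lemma 3.2 these increases total less than $n$. So all strings in $W$ have length at most $m+n$.

A round only copies strings, asks queries, compares rows, and selects first elements of lists. These operations take constant time with polynomially many COMMON bit processors, as spelled out in Appendix B. This proves Theorem 3.1. $\square$

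Each reachable state of $H$ is the first string with its row, and there are at most $n$ different rows. Thus the reachable part of the output is the minimum dfa for $L_*$.

## 4 Lower Bound

We now show that the running time cannot be improved. Here we assume $\{0,1\}\subseteq\Sigma$.

**Theorem 4.1.** Every PRAM that learns DFA from Membership and Equivalence queries with polynomially many processors needs time $\Omega(n/\log n)$ on some target with at most $n$ states. This holds for any instruction set and write convention, in particular for PRIORITY with integer processors.

**Proof.** Fix a large $n$. Let $p=n^{O(1)}$ bound the number of processors while the target has at most $n$ states and all counterexamples have length at most $n$. Put $b=\lceil\log(p+1)\rceil$ and $r=\lfloor (n-2)/b\rfloor=\Omega(n/\log n)$.

Starting with $y_0=\epsilon$, an adversary chooses at each step $t\le r$ a string $y_t\in y_{t-1}\{0,1\}^b$. Let $L_t=\{y_1,\dots,y_t\}$. This language is accepted by a path and a sink, with $tb+2\le n$ states in all. Call a language *$t$-compatible* if it differs from $L_t$ only on proper extensions of $y_t$. The adversary maintains the following invariant:

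> The answers in the first $t$ steps are correct for every $t$-compatible language, and all counterexamples given have length at most $n$.

Before step $t$, the computation is a legal one for target $L_{t-1}$, so at most $p$ queries are asked at step $t$. Queries asked in earlier steps receive their earlier answers. The others are treated as follows.

1. Answer Membership queries according to $L_{t-1}$. If a queried dfa differs from $L_{t-1}$ on a string of length at most $n$, return the first such string.
2. The answers in (1) involve at most $p<2^b$ strings. Choose $y_t\in y_{t-1}\{0,1\}^b$ that is a prefix of none of them.
3. Every remaining dfa agrees with $L_{t-1}$ up to length $n$, so it rejects $y_t$. Return $y_t$ as its counterexample.

A $t$-compatible language is also $(t-1)$-compatible, agrees with $L_{t-1}$ on the strings in (1), and contains $y_t$. So the invariant is preserved.

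The answers in the first $r-1$ steps are therefore correct for both $L_{r-1}$ and $L_r$. These languages differ, so the learner cannot have halted by then. $\square$

## Appendix A. Proofs of the Two Lemmas

Throughout, $W$, $S_j$, and $E_j$ have their values from before $w$ is added.

**Proof of Lemma 3.2.** Let $w$ be unmatched and let $A=\{q_0p:p\in\mathrm{Pre}(W)\}$. Strings that reach the same state have the same row, so no string of $S_h$ reaches $q_0w$. That is, the distance from $A$ to $q_0w$ in $M_*$ exceeds $h$.

But $w=pu$ with $p\in\mathrm{Pre}(W)$ and $|u|\le h+1$. So the path labeled $u$ from $q_0p$ is a shortest path from $A$ to $q_0w$, and it visits states at distances $1,\dots,h+1$ from $A$. These $h+1$ states are distinct, lie outside $A$, and are reached by prefixes of $w$. $\square$

**Proof of Lemma 3.3.** The partition into $E_j$-classes gets finer as $j$ grows. Define the *depth* $d(v)$ of a string $v$ as the least $j\ge 0$ such that $v$ separates no two states in the same $E_j$-class. It exists because $v\in E_{|v|}$. We have

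$$d(\epsilon)=0,\qquad d(av)\le d(v)+1\quad\text{for } a\in\Sigma. \tag{$*$}$$

To see the inequality, let $j=d(v)$ and let $q,q'$ be in the same $E_{j+1}$-class. Since $aE_j\subseteq E_{j+1}$, the states $qa,q'a$ are in the same $E_j$-class. So $v$ does not separate them, and $av$ does not separate $q,q'$.

Let $w=a_1\cdots a_k$ be the counterexample, and let $\epsilon=s_0,s_1,\dots,s_k$ be the run of $H$ on it. The bit $L_*(s_ia_{i+1}\cdots a_k)$ equals $L_*(w)$ for $i=0$, and equals the verdict of $H$ on $w$ for $i=k$. Hence it changes between some $i-1$ and $i$. The suffix $a_{i+1}\cdots a_k$ then separates $q_0s_{i-1}a_i$ from $q_0s_i$. These states are in the same $E_h$-class, because $row(s_{i-1}a_i)=row(s_i)$. So this suffix has depth greater than $h$.

By $(*)$, depth cannot skip a value on the way up, so $w$ has suffixes $v_1,\dots,v_{h+1}$ with $d(v_j)=j$. Add them to $\mathrm{Suf}(W)$ in this order. String $v_j$ separates two states in the same $E_{j-1}$-class. Those states are not separated by $\mathrm{Suf}(W)\subseteq E_{j-1}$, nor by $v_1,\dots,v_{j-1}$, whose depths are at most $j-1$. Thus each of the $h+1$ additions increases the number of classes. $\square$

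## Appendix B. Implementation of *PSL* on Bit Processors

We use three standard constant-time operations on arrays of polynomial size.

- *OR and AND.* To compute an OR, clear a cell and let every processor that reads a 1 write 1 into it. AND is dual. These are our only concurrent writes, and they obey the COMMON convention.
- *First element.* A position is the first marked one if it is marked and the OR of all earlier marks is 0.
- *Reading a number.* Store a polynomially bounded number as an array with one marked position. A processor that needs the number is replaced by one processor per position, and only the one that reads the mark continues.

At round $t$, the set $W$ is stored as a list $w_0=\epsilon,w_1,\dots,w_{t-1}$ of strings with end markers. The numbers $t$, $h$, $|w_i|$, and the field widths below are stored as just described. They are updated by selecting first elements: the first end marker, the least $k$ with $2^k>|w_i|$ for all $i$, and so on.

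A triple $(i,j,u)$ with $i<t$, $j\le|w_i|$, and $u\in\Sigma^{\le h}$ *names* the member of $S_h$ formed by the first $j$ letters of $w_i$ followed by $u$. Pack $i$, $j$, $|u|$, and the letters of $u$ into bit fields of one integer, and let ill-formed integers name $\epsilon$. Name the members of $S_{h+1}$ and $E_h$ in the corresponding way. By the bounds in Section 3, names have $O(\log(n+m+1))$ bits, so there are polynomially many. Handling them requires only addition, subtraction, comparison, shifts, and masks.

Order strings by their least names; name 0 denotes $\epsilon$. Duplicates need not be removed. We give $H$ one state per name and direct each transition to the least suitable name, so duplicates only add unreachable states.

The lines of Figure 1 are now executed as follows.

*Line 4.* Use one processor for each name of an $x\in S_{h+1}$, each name of an $e\in E_h$, and each bit position of $xe$. It writes that bit, taking it from the list $W$ or from one of the names. All Membership queries are then asked in one step.

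*Lines 5 and 6.* Equality of two rows is an AND over the columns. Being unmatched is an AND of row inequalities over $S_h$. An OR decides the branch, and the first unmatched name is selected.

*Lines 8 and 9.* For each name $s$ and letter $a$, mark the first name $s'$ with $row(s')=row(sa)$. Processor $(s,a,s',k)$ reads this mark and, if it is set, writes bit $k$ of $s'$ into entry $(s,a)$ of the transition table. The accepting states are copied from column $\epsilon$.

*Lines 10 and 11.* Copy $w$ into position $t$ of the list, using one processor per bit.

Each line takes constant time and uses a number of processors polynomial in $n$ and $m$.
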